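# The Least Cost Variability Needed to Achieve Capacity, With and Without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean and variance cost constraints for discrete memoryless channels (DMCs) limit the fluctuation of the cost of a whole codeword and leave the capacity unchanged. We impose them on a moving window that does not grow with the blocklength, and ask how small the variance parameter can be if the capacity-cost function is to remain achievable by random codes. Suppose that the cost of the optimal input letters has an unbiased estimator from the channel output, as it does for binary-input channels. Without feedback, the threshold is the least variance $\sigma^2$ of the cost under an optimal input. With feedback and a sufficiently long window, it is $(\sqrt{\sigma^2+\tau^2}-\tau)^2$, where $\tau^2$ is the mean-square error of the best such estimator. If there is no such estimator, both thresholds are zero for long windows. For an exponential window of time constant $w$ and a channel with a unique, nondegenerate optimal input, we also find the exact coefficient of $1/w$ in the capacity loss, with and without feedback. For these channels, if $\tau>0$ and the variance parameter lies in $(0,\sigma^2)$, feedback strictly increases capacity for all large $w$.

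## I. Introduction

A DMC with cost function $c$ and budget $\Gamma$ supports reliable communication at all rates below the capacity-cost function $C(\Gamma)$ [1]. Finer measures of performance depend on how the budget is enforced. Mahmood and Wagner [2], [3] use the mean and variance constraints

$$
\mathbb E\Big[\frac1n\sum_{i=1}^n c(X_i)\Big]\le\Gamma,\qquad \operatorname{Var}\Big(\frac1n\sum_{i=1}^n c(X_i)\Big)\le\frac Vn. \tag{1}
$$

For every $V>0$ the capacity remains $C(\Gamma)$. For channels with a unique optimal input and positive dispersion, they show that (1) gives a better second-order coding rate than the almost-sure constraint. They also show that feedback improves this rate under (1) but not under the almost-sure constraint.

The purpose of the variance bound is to make the use of power ergodic, for the sake of the transmitter's circuitry and of other terminals [3]. However, (1) controls only the average over the entire block. An amplifier or a neighboring receiver averages over its own time scale $w$, which has no relation to $n$. It is therefore natural to require, at every time $k$, that

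$$
\mathbb E\Big[\frac1w\sum_{i=k-w+1}^k c(X_i)\Big]\le\Gamma,\qquad \operatorname{Var}\Big(\frac1w\sum_{i=k-w+1}^k c(X_i)\Big)\le\frac Vw. \tag{2}
$$

Under (1), constant-composition codes achieve $C(\Gamma)$ with no variability at all. We ask how much variability is *necessary* under (2).

The answer has a geometric form. The output of a capacity-achieving code looks i.i.d. on any fixed window. Suppose that the receiver estimates the windowed cost, letter by letter and without bias. The estimate then has a prescribed normalized variance $\sigma^2+\tau^2$. It is the sum of the true cost and an estimation error of normalized variance at most $\tau^2$. Without feedback these two terms are orthogonal, which forces $V\ge\sigma^2$. With feedback only the triangle inequality remains, which forces

$$
V\ge V_{\rm fb}:=\big(\sqrt{\sigma^2+\tau^2}-\tau\big)^2. \tag{3}
$$

Our first result (Theorem 1) shows that (3) is sharp. For every $V>V_{\rm fb}$, feedback achieves $C(\Gamma)$ exactly once the window exceeds a finite length. For the binary symmetric channel used as the example in [3], this lowers the necessary variance by a factor of about 35. Our second result (Theorem 2) finds the capacity loss below the thresholds, to first order in $1/w$, for exponentially weighted windows.

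To summarize, let $C_w$ and $C_{w,\rm fb}$ be the capacities without and with feedback for the exponential window. Consider a regular channel (Definition 4) with $\tau>0$. For each fixed $V$ and all large $w$,

$$
\begin{aligned}
C_w&<C_{w,\rm fb}<C(\Gamma) &&\text{if } 0<V<V_{\rm fb},\\
C_w&<C_{w,\rm fb}=C(\Gamma) &&\text{if } V_{\rm fb}<V<\sigma^2,\\
C_w&=C_{w,\rm fb}=C(\Gamma) &&\text{if } V\ge\sigma^2.
\end{aligned}
$$

Thus the interaction between feedback and cost variability, which is a second-order effect under (1), appears here in the capacity itself.

### A. Related Work

The formulation (1) has been extended to Gaussian [4], classical-quantum [5] and quantum optical [6] channels, in each case as a constraint on the whole block. Local cost constraints have mostly been studied in almost-sure form, on subblocks [7] or sliding windows [8]. For noiseless channels, the tradeoff between rate and low-frequency fluctuation is classical [9]. Feedback is known to increase the capacity of certain memoryless channels with runlength constraints [10].

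| Paper | Constraint | Imposed on | Performance | Feedback |
|---|---|---|---|---|
| Mahmood and Wagner [2], [3] | mean and variance, a.s. | block | 2nd order | Yes |
| Mahmood and Wagner [4] | mean and variance | block | 2nd order | No |
| Tandon et al. [7] | a.s. | subblocks | capacity | No |
| Sabag et al. [10] | runlength | windows | capacity | Yes |
| This paper | mean and variance | windows | capacity | Yes |

*Table I. Related settings.*

The non-feedback threshold in Theorem 1 is only a baseline. It is noted in [2] that i.i.d. codewords are admissible when $V\ge\sigma^2$, and the converse is close to the results of Shamai and Verdú [11] on the empirical distribution of good codes. Our contributions are the feedback threshold and Theorem 2.

Our feedback scheme applies the recursion of Schalkwijk and Kailath [12] to the fluctuations of subblock types. An orthogonal map between the steps plays a role like that of the sign changes in Ozarow's scheme [13]. Here the recursion only shapes the cost, and the message is carried by an outer random code. The converse of Theorem 2 combines maximum entropy with linear prediction, as in work on Gaussian feedback capacity [14].

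## II. Preliminaries

Let $W$ be a DMC with finite alphabets $\mathcal A$ and $\mathcal B$, and let $c:\mathcal A\to[0,c_{\max}]$. Logarithms are natural. As in [3], we fix $\Gamma\in(\Gamma_0,\Gamma^*)$, where $\Gamma_0=\min_a c(a)$ and $\Gamma^*$ is the least budget at which the unconstrained capacity is reached. Write $\bar c=c-\Gamma$.

Let $\Pi^*$ be the convex set of input distributions that achieve $C(\Gamma)$, and let $\mathcal S$ be the union of their supports. All members of $\Pi^*$ have mean cost $\Gamma$ and the same output distribution $Q$, which is positive once unreachable outputs are deleted. By the Kuhn–Tucker conditions [1], [2, Proposition 1], there are $\lambda>0$ and a function $\Delta\ge0$ vanishing on $\mathcal S$ such that

$$
D(W(\cdot|a)\|Q)=C(\Gamma)+\lambda\bar c(a)-\Delta(a),\qquad a\in\mathcal A. \tag{4}
$$

**Definition 1.** A *window* is a nonincreasing sequence $u=(u_0,u_1,\dots)$ of nonnegative numbers with sum one. Its *length* is $\ell(u)=\|u\|^2/u_0^2$, where $\|u\|^2=\sum_i u_i^2$.

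The sliding window in (2) has $u_i=1/w$ for $i<w$, and its length is $w$. The *exponential window* has $u_i=\theta^i/w$, where $\theta=1-1/w$.

**Definition 2.** Let $c_u(k)=\sum_{i=0}^{k-1}u_i\,c(X_{k-i})$. A code of blocklength $n$ is *admissible* if

$$
\mathbb E[c_u(k)]\le\Gamma,\qquad \operatorname{Var}(c_u(k))\le V\|u\|^2,\qquad 1\le k\le n. \tag{5}
$$

As in [2], [3], codes may be random, and moments are taken over the uniform message, the code and the channel. The capacity $C_u(\Gamma,V)$ is the supremum of the rates achievable by admissible codes with vanishing average error probability. With ideal feedback it is denoted $C_{u,\rm fb}(\Gamma,V)$. For the exponential window we replace the subscript $u$ by $w$.

For a function $f$ on $\mathcal B$, write $Wf(a)=\sum_bW(b|a)f(b)$.

**Definition 3.** The cost is *visible* if some function $h$ on $\mathcal B$ satisfies $Wh=\bar c$ on $\mathcal S$. In that case $h$ denotes the solution with the least second moment under $Q$, and

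$$
s^2=\sum_bQ(b)h(b)^2,\qquad \sigma_P^2=\sum_aP(a)\bar c(a)^2,\qquad \tau_P^2=s^2-\sigma_P^2\quad(P\in\Pi^*).
$$

We put $\sigma^2=\min_{P\in\Pi^*}\sigma_P^2$, $\tau^2=s^2-\sigma^2$ and $V_{\rm fb}=(s-\tau)^2$.

Note that $\tau_P^2=\sum_aP(a)\operatorname{Var}(h(Y)\mid X=a)$. Hence $\tau>0$ whenever two letters of $\mathcal S$ with different costs can produce the same output.

By linear algebra, the cost fails to be visible exactly when there is a signed measure $\zeta$ on $\mathcal S$ with

$$
\sum_a\zeta(a)W(\cdot|a)=0,\qquad \sum_a\zeta(a)c(a)>0. \tag{6}
$$

By (4), this forces $C(\cdot)$ to be affine near $\Gamma$.

**Definition 4.** The channel is *regular* if the cost is visible, $|\Pi^*|=1$, $\sigma>0$, and $\Delta(a)>0$ for all $a\notin\mathcal S$.

Every binary-input channel is regular for $\Gamma\in(\Gamma_0,\Gamma^*)$.

For $P\in\Pi^*$ with support $\mathcal S$, let $\mathcal H_P$ and $\mathcal H_Q$ be the spaces of mean-zero functions in $L^2(P)$ and $L^2(Q)$. The map $Tf=(Wf)|_{\mathcal S}$ is a contraction from $\mathcal H_Q$ to $\mathcal H_P$. If the cost is visible, then $h\in\mathcal H_Q$ and $h\perp\ker T$ by minimality. So there is $g\in\mathcal H_P$ with

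$$
T^*g=h,\qquad Th=\bar c,\qquad \langle\bar c,g\rangle=s^2. \tag{7}
$$

For a regular channel $T^*$ is injective. Indeed, a perturbation of $P$ on $\mathcal S$ that preserves $Q$ also preserves the mean cost, by visibility, and is then zero by uniqueness.

### A. Controllers

A *controller* of length $n$ specifies the law $F(\cdot\mid x^{k-1},y^{k-1})$ of $X_k$ for $1\le k\le n$ [2], [3]. It is non-feedback if it ignores the outputs. Every code induces a controller. Let $\bar P_n$ denote the average of the laws of $X_1,\dots,X_n$.

**Lemma 1.** The following hold both with and without feedback.

(a) If the capacity under (5) is at least $C(\Gamma)-\gamma>0$, there are controllers of lengths $n\to\infty$ that satisfy (5) and

$$
\limsup_{n}\frac1n\Big[D(P_{Y^n}\|Q^n)+\sum_k\mathbb E\Delta(X_k)+\lambda\sum_k\big(\Gamma-\mathbb Ec_u(k)\big)\Big]\le\gamma. \tag{8}
$$

Moreover, $I(\bar P_n,W)\ge C(\Gamma)-\gamma-o(1)$, and $\bar P_n$ has mean cost at most $\Gamma+o(1)$.

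(b) Suppose that a controller of length $L$ uses only letters of $\mathcal S$ and has $\mathbb E\bar c(X_k)=0$ for all $k$. Then every rate below $C(\Gamma)-D(P_{Y^L}\|Q^L)/L$ is achieved by random codes whose input is a concatenation of independent copies of $X^L$.

*Proof:* By (4),

$$
H(Y^n)-\sum_kH(Y_k|X_k)=nC(\Gamma)+\sum_k\mathbb E[\lambda\bar c(X_k)-\Delta(X_k)]-D(P_{Y^n}\|Q^n). \tag{9}
$$

For (a), the left side is at most $nI(\bar P_n,W)$. By Fano's inequality it is at least $n(C(\Gamma)-\gamma)-o(n)$ for suitable admissible codes. It remains to use $\sum_kc_u(k)=\sum_kc(X_k)+o(n)$, which holds uniformly in the input.

For (b), realize the controller as a random choice $\Theta$ among the finitely many deterministic strategies of length $L$. Then $\Theta\to Y^L$ is a DMC, and $I(\Theta;Y^L)$ equals (9) with $n=L$. Apply i.i.d. random coding to this DMC. ∎

The three terms in (8) are nonnegative, so both capacities are at most $C(\Gamma)$.

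## III. Main Results

### A. The thresholds

**Theorem 1.** Let $V>0$, and suppose that the cost is visible.

1. For every window $u$, $C_u(\Gamma,V)=C(\Gamma)$ if and only if $V\ge\sigma^2$.
2. If $V<V_{\rm fb}$, then $C_{u,\rm fb}(\Gamma,V)<C(\Gamma)$ for every window $u$.
3. If $V>V_{\rm fb}$, there is $\ell_0<\infty$ such that $C_{u,\rm fb}(\Gamma,V)=C(\Gamma)$ whenever $\ell(u)\ge\ell_0$. The same codes are admissible for all these windows.

If the cost is not visible, the conclusion of part 3 holds for every $V>0$, even without feedback.

*Proof:* See Section IV.

Consider the example of [3]: a binary symmetric channel with crossover probability $0.3$, $c(x)=x$ and $\Gamma=0.2$. Here $h(b)=(b-0.38)/0.4$, so $s^2=1.4725$ and $\tau^2=1.3125$. The thresholds are $\sigma^2=0.16$ and $V_{\rm fb}\approx0.0046$.

For $\sigma>0$, the ratio of the thresholds is $V_{\rm fb}/\sigma^2=(s-\tau)/(s+\tau)$. Feedback therefore helps most when the channel hides the cost well.

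### B. The capacity loss below the thresholds

Let the channel be regular. For a symmetric operator $\Sigma\succeq0$ on $\mathcal H_P$ and for $\xi\ge0$, define

$$
\mathsf d(\Sigma)=D\big(\mathcal N(0,I+T^*(\Sigma-I)T)\,\big\|\,\mathcal N(0,I)\big),\qquad 
\psi(\xi)=\min_{\Sigma\succeq0}\big\{\mathsf d(\Sigma)+\xi\langle\bar c,\Sigma\bar c\rangle\big\}.
$$

For $V>0$, define

$$
\kappa(V)=\max_{\nu\ge0}\Big\{\frac1{2\pi}\int_{\mathbb R}\psi\Big(\frac{2\nu}{1+\omega^2}\Big)d\omega-\nu V\Big\},\qquad 
\kappa_{\rm fb}(V)=\frac{\big((V_{\rm fb}-V)^+\big)^2}{4s^2V}. \tag{10}
$$

**Theorem 2.** For a regular channel, the exponential window and any $V>0$, as $w\to\infty$,

$$
C_w(\Gamma,V)=C(\Gamma)-\frac{\kappa(V)+o(1)}{w},\qquad 
C_{w,\rm fb}(\Gamma,V)=C(\Gamma)-\frac{\kappa_{\rm fb}(V)+o(1)}{w}.
$$

Furthermore, $\kappa(V)>0$ if and only if $V<\sigma^2$, and

$$
\kappa_{\rm fb}(V)\le(1-\tau/s)\,\kappa(V). \tag{11}
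$$

*Proof:* See Section V.

In the example above, (11) shows that feedback reduces the coefficient of the loss by a factor of more than 17 for every $V<\sigma^2$.

Together, the two theorems give the hierarchy in Section I. We do not determine the least $\ell_0$, whether a finite window suffices at $V=V_{\rm fb}$, or the coefficients for other window shapes.

## IV. Proof of Theorem 1

The cost is assumed visible until Section IV-E. If $V\ge\sigma^2$, i.i.d. codewords drawn from a minimizer of $\sigma_P^2$ satisfy (5) for every window. This proves the "if" in part 1, and it lets us assume $\sigma>0$ in part 3.

### A. Converse

Divergence from a product measure is superadditive over disjoint sets of coordinates. Grouping the times $k$ by their residue modulo $l$ therefore gives

$$
\sum_{k=l}^nD\big(P_{Y_{k-l+1}^k}\big\|Q^l\big)\le l\,D(P_{Y^n}\|Q^n). \tag{12}
$$

Suppose that the capacity equals $C(\Gamma)$, and take the controllers of Lemma 1(a) with $\gamma=0$. Along a subsequence, $\bar P_n$ converges to some $P\in\Pi^*$. Let $t$ be an independent uniform time in $\{1,\dots,n\}$, and put

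$$
A=\sum_{i<t}u_i\bar c(X_{t-i}),\qquad B=\sum_{i<t}u_ih(Y_{t-i}),\qquad Z=\sum_{i<t}u_i\big(h(Y_{t-i})-Wh(X_{t-i})\big).
$$

These variables are uniformly bounded. As $n\to\infty$, they have the following properties.

- By (8), (12) and Pinsker's inequality, any fixed number of outputs up to time $t$ become i.i.d. with law $Q$. Hence $\mathbb EB^2\to s^2\|u\|^2$.
- Given $t$, the terms of $Z$ are martingale differences. Hence $\mathbb EZ^2\to\tau_P^2\|u\|^2\le\tau^2\|u\|^2$.
- Only letters outside $\mathcal S$ contribute to $B-A-Z$, and their frequency vanishes. Hence $B-A-Z\to0$ in $L^2$.
- We have $\mathbb E[A\mid t=k]=\mathbb Ec_u(k)-\Gamma+\Gamma\sum_{i\ge k}u_i$, so $\mathbb E[A\mid t]\to0$ in $L^1$ by (8). With (5), this gives $\mathbb EA^2\le V\|u\|^2+o(1)$.

The triangle inequality now gives $s\le\sqrt V+\tau$, which proves part 2. Without feedback, $\mathbb E[Z\mid X^n,t]=0$. Then $\mathbb E[AZ]=0$ and $s^2\le V+\tau^2$, which completes part 1.

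### B. Gaussian schemes

Fix $P\in\Pi^*$ with support $\mathcal S$. For a subblock of $N$ channel uses, define $\mathbf x\in\mathcal H_P$ and $\mathbf y,\mathbf z\in\mathcal H_Q$ by

$$
\langle\mathbf x,f\rangle=\frac1{\sqrt N}\sum_kf(X_k),\qquad \langle\mathbf y,f'\rangle=\frac1{\sqrt N}\sum_kf'(Y_k),\qquad \mathbf z=\mathbf y-T^*\mathbf x. \tag{13}
$$

For i.i.d. inputs with law $P$, the pair $(\mathbf x,\mathbf z)$ converges in law to $\mathcal N(0,I)\otimes\mathcal N(0,I-T^*T)$. This motivates the following model.

**Definition 5.** A *Gaussian scheme* is a centered, jointly Gaussian sequence $(\mathbf x_j,\mathbf z_j)_{j\ge1}$ in which $\mathbf z_j\sim\mathcal N(0,I-T^*T)$ is independent of $(\mathbf x^j,\mathbf z^{j-1})$. Its outputs, costs and divergences are

$$
\mathbf y_j=T^*\mathbf x_j+\mathbf z_j,\qquad A_j=\langle\bar c,\mathbf x_j\rangle,\qquad d_m=D\big(P_{\mathbf y^m}\|\mathcal N(0,I)^m\big).
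$$

The scheme is non-feedback if $(\mathbf x_j)$ is independent of $(\mathbf z_j)$.

**Lemma 2.** Fix a Gaussian scheme, an $m$ with $d_m<\infty$, and $\epsilon>0$. For all large $N$ there is a controller $F$ on $m$ subblocks of length $N$, using only letters of $\mathcal S$, such that:

1. $D(P_{Y^{mN}}\|Q^{mN})\le d_m+\epsilon$;
2. the normalized subblock costs $A_j^{(N)}=\langle\bar c,\mathbf x_j\rangle$, computed from (13), satisfy $|\mathbb EA_i^{(N)}A_j^{(N)}-\mathbb EA_iA_j|\le\epsilon$ for $i,j\le m$;
3. $\mathbb E\bar c(X_k)=0$ for all $k$;
4. $F(a\mid x^{k-1},y^{k-1})\le(1+\epsilon)P(a)$ always;
5. the law of the input-output sequence is invariant under permutations within each subblock.

The controller is non-feedback if the scheme is.

*Proof:* See Appendix A.

The next scheme attains equality in the triangle inequality over long stretches of time.

**Lemma 3.** Let $\beta=1-\tau_P/s$ and $p=\bar c-\beta g$. There is a Gaussian scheme with i.i.d. standard Gaussian outputs, in which each $\mathbf x_j$ is standard Gaussian and

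$$
A_j=\beta\langle h,\mathbf y_j\rangle+\langle p,\mathbf x_j\rangle-\langle p,\mathbf x_{j+1}\rangle. \tag{14}
$$

*Proof:* Let $G=(I-TT^*)^{1/2}$. The choice of $\beta$ gives $\sigma_P^2-2\beta s^2=-\beta^2s^2$. By (7),

$$
\|p\|^2=\sigma_P^2-2\beta s^2+\beta^2\|g\|^2=\beta^2(\|g\|^2-s^2)=\|\beta Gg\|^2.
$$

So there is an orthogonal map $O$ of $\mathcal H_P$ with $O^*p=-\beta Gg$.

Start with $\mathbf x_1\sim\mathcal N(0,I)$. Suppose that $\mathbf x_j$ is standard and independent of $\mathbf y^{j-1}$. Then so is $\mathbf y_j$. The residual $\mathbf x_j-T\mathbf y_j$ has covariance $G^2$ and is independent of $\mathbf y^j$. Write it as $G\mathbf v_j$, with $\mathbf v_j$ standard and independent of $\mathbf y^j$, using fresh randomness on $\ker G$.

Set $\mathbf x_{j+1}=O\mathbf v_j$, which continues the induction. Then

$$
\langle p,\mathbf x_{j+1}\rangle=-\beta\langle g,\mathbf x_j-T\mathbf y_j\rangle=-\beta\langle g,\mathbf x_j\rangle+\beta\langle h,\mathbf y_j\rangle,
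$$

which is (14). ∎

### C. Making the output exactly i.i.d.

Let $V_{\rm fb}<v_0<v<V$. We construct a controller of some length $L$, using only letters of $\mathcal S$, such that

$$
P_{Y^L}=Q^L,\qquad \mathbb E\bar c(X_k)=0\ \text{ for all }k,\qquad \mathbb E\Big(\sum_{k=1}^L\bar c(X_k)\Big)^2\le vL. \tag{15}
$$

By convexity of $\Pi^*$, we can choose $P$ with support $\mathcal S$ and $(s-\tau_P)^2<v_0$. By (14),

$$
\Big\|\sum_{j\le m}A_j\Big\|_2\le(s-\tau_P)\sqrt m+2\|p\|.
$$

Fix $m$ for which the right side is less than $\sqrt{mv_0}$. For small $\epsilon>0$, Lemma 2 gives a controller $F$ of length $L=mN$ with

$$
D(P_{Y^L}\|Q^L)\le\epsilon^4,\qquad F\le(1+\epsilon/4)P,\qquad \mathbb E\Big(\sum_k\bar c(X_k)\Big)^2\le v_0L.
$$

Let $\Lambda_k=P_{Y^k}(Y^k)/Q^k(Y^k)$, and let $\mathcal E$ be the event that $\Lambda_k>1+\epsilon/4$ for some $k\le L$. Then $P_{Y^L}(\mathcal E)\ge(1+\epsilon/4)Q^L(\mathcal E)$. Pinsker's inequality gives $P_{Y^L}(\mathcal E)-Q^L(\mathcal E)\le\epsilon^2$. Hence $P_{Y^L}(\mathcal E)\le5\epsilon$.

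Let $F'$ follow $F$ until $\Lambda_k$ first exceeds $1+\epsilon/4$, and send i.i.d. letters with law $P$ afterwards. Its output likelihood ratio $\Lambda'_k$ is the stopped version of $\Lambda_k$, so $\Lambda_k'\le(1+\epsilon/4)^2$. Let $P'(a\mid y^{k-1})$ be the conditional law of $X_k$ under $F'$. It is at most $(1+\epsilon/4)P(a)$. Define a compensating controller by

$$
F''(a\mid y^{k-1})=\frac{P(a)-(1-\epsilon)\Lambda'_{k-1}P'(a\mid y^{k-1})}{1-(1-\epsilon)\Lambda'_{k-1}}.
$$

This is a probability distribution because $(1-\epsilon)(1+\epsilon/4)^3<1$. Under $F''$, the conditional probability of $y_k$ is

$$
Q(y_k)\,\frac{1-(1-\epsilon)\Lambda'_k}{1-(1-\epsilon)\Lambda'_{k-1}}.
$$

The product telescopes, so $F''$ has output likelihood ratio $(1-(1-\epsilon)\Lambda'_L)/\epsilon$.

Now use $F'$ with probability $1-\epsilon$ and $F''$ with probability $\epsilon$. This mixture has output law exactly $Q^L$. It follows that $\mathbb E\bar c(X_k)=\mathbb Eh(Y_k)=0$. Under the mixture,

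$$
\sum_k\bar c(X_k)=\sum_kh(Y_k)-\sum_k\big(h(Y_k)-\bar c(X_k)\big)
$$

is the difference of a centered i.i.d. sum and a martingale, both with bounded increments. By Azuma's inequality its fourth moment is at most $KL^2$, where $K$ depends only on $h$.

The mixture can be coupled to agree with $F$ outside an event of probability $6\epsilon$. By Cauchy–Schwarz, the second moment of its total centered cost is at most $(v_0+\sqrt{6K\epsilon})L$. For small $\epsilon$ this proves (15).

### D. From blocks to windows

By Lemma 1(b), independent copies of a controller satisfying (15) achieve $C(\Gamma)$. They satisfy the mean constraint in (5), since each letter has mean cost $\Gamma$.

For the variance, consider $\sum_{i<k}u_i\bar c(X_{k-i})$. The block containing time $k$ contributes at most $Lc_{\max}u_0$ in absolute value. In each earlier block, replace the weights by their minimum over that block. Since $u$ is monotone, this changes the sum by at most $Lc_{\max}u_0$ in total. What remains has variance at most $v\|u\|^2$. Hence

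$$
\sqrt{\operatorname{Var}(c_u(k))}\le\sqrt v\,\|u\|+2Lc_{\max}u_0.
$$

Part 3 follows with $\ell_0=4L^2c_{\max}^2/(\sqrt V-\sqrt v)^2$.

### E. Costs that are not visible

Take $P\in\Pi^*$ with support $\mathcal S$, and scale $\zeta$ in (6) so that $P\pm\zeta$ are distributions. Let $S_k=\sum_{i\le k}\bar c(X_i)$ and fix a target $b\in\mathbb R$. Draw $X_k$ from $P-\zeta$ if $S_{k-1}>b$, and from $P+\zeta$ otherwise. No feedback is used, and the output is i.i.d. with law $Q$.

The sum $S_k$ has bounded increments and a fixed drift toward $b$. So for some $\eta>0$ and $\varrho<1$ independent of $b$,

$$
\mathbb Ee^{\eta|S_k-b|}\le\varrho\,\mathbb Ee^{\eta|S_{k-1}-b|}+e^{2\eta c_{\max}}.
$$

Hence $\limsup_L\mathbb E(S_L-b)^2\le K$, with $K$ independent of $b$.

Fix $b>\sqrt K$ and take $L$ large. Mix the targets $b$ and $-b$ so that $\mathbb ES_L=0$, and permute the block uniformly at random before sending it. Since $\mathbb ES_L^2=O(1)$, this gives (15) for any $v>0$. Section IV-D completes the proof. ∎

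## V. Proof of Theorem 2

In this section $P$ is the unique optimal input. For $\delta>0$, let $\rho=e^{-\delta}$ and

$$
K_\rho(\Omega)=\frac{1-\rho^2}{|1-\rho e^{i\Omega}|^2},\qquad |\Omega|\le\pi.
$$

Spectral densities are normalized so that standard white noise has density $I$. We write $\phi(x)=x-1-\log x$.

### A. Properties of $\kappa$

Since $T^*$ is injective, $\mathsf d$ is coercive and is strictly convex where it is finite. The minimizer $\Sigma_\xi$ in the definition of $\psi$ is therefore unique and continuous in $\xi$. The function $\psi$ is concave and nondecreasing, with

$$
\psi(0)=0,\qquad \psi'(\xi)=\langle\bar c,\Sigma_\xi\bar c\rangle,\qquad \psi'(0)=\sigma^2.
$$

Testing small multiples of $I$ shows that $\psi'(\xi)\to0$ as $\xi\to\infty$.

It follows that the derivative in $\nu$ of the objective in (10) decreases continuously from $\sigma^2-V$ to $-V$. So $\kappa(V)>0$ exactly when $V<\sigma^2$. In that case, with $\xi(\omega)=2\nu/(1+\omega^2)$ for a maximizing $\nu$,

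$$
\int_{\mathbb R}\frac{\langle\bar c,\Sigma_{\xi(\omega)}\bar c\rangle}{\pi(1+\omega^2)}\,d\omega=V,\qquad \frac1{2\pi}\int_{\mathbb R}\mathsf d(\Sigma_{\xi(\omega)})\,d\omega=\kappa(V). \tag{16}
$$

Also, $\kappa$ is finite and convex on $(0,\infty)$, and hence continuous.

To prove (11), we may assume $V<V_{\rm fb}$. Projecting onto $h$ gives $\mathsf d(\Sigma)\ge\frac12\phi\big((\langle\bar c,\Sigma\bar c\rangle+\tau^2)/s^2\big)$. Minimizing over the argument of $\phi$ and using the monotonicity of $\psi$, we get

$$
\psi(\xi)\ge\tfrac12\log(1+2s^2\xi')-\tau^2\xi'\qquad(0\le\xi'\le\xi).
$$

Take $\xi'=2\nu/(q^2+\omega^2)$ with $q\ge1$, and integrate:

$$
\kappa(V)\ge\tfrac12\big(\sqrt{q^2+4s^2\nu}-q\big)-\nu(V+\tau^2/q).
$$

For $x=qV\le\sigma^2$, maximizing over $\nu$ yields

$$
4s^2V\kappa(V)\ge\frac{x(\sigma^2-x)^2}{x+\tau^2}.
$$

Choose $x=\max\{V,\tau(s-\tau)\}$. Then $x/(x+\tau^2)\ge(s-\tau)/s$ and $\sigma^2-x\ge\frac{s}{s-\tau}(V_{\rm fb}-V)$. This proves (11).

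### B. Converse

**Lemma 4.** Suppose that $w\,(C(\Gamma)-C_{w,\rm fb}(\Gamma,V))<\kappa_0$ along a sequence $w\to\infty$. For each $\delta>0$ there is a stationary sequence $(\mathbf x_j,\mathbf y_j,\mathbf z_j,S_j)_{j\in\mathbb Z}$ with finite second moments, not necessarily Gaussian, such that:

1. $\mathbf y_j=T^*\mathbf x_j+\mathbf z_j$, $S_j=\rho S_{j-1}+\langle\bar c,\mathbf x_j\rangle$ and $(1-\rho^2)\mathbb ES_j^2\le V$;
2. $D(P_{\mathbf y_1^m}\|\mathcal N(0,I)^m)\le m\delta\kappa_0$ for all $m$;
3. $\mathbf z_j$ has second-moment matrix $I-T^*T$ and is orthogonal in $L^2$ to $\mathbf y_i$ and $\mathbf z_i$ for $i<j$.

If the hypothesis holds for $C_w$, then $\mathbf z_j$ can also be taken orthogonal to every $\mathbf x_i$.

*Proof:* See Appendix B.

We use two standard facts about a stationary sequence $(\mathbf y_j)$ in $\mathbb R^r$. Let $\mathsf E$ be the second-moment matrix of its linear prediction error given the infinite past. By the chain rule and the Gaussian maximum entropy bound,

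$$
\lim_m\frac1mD(P_{\mathbf y_1^m}\|\mathcal N(0,I)^m)\ge\tfrac12\big(\mathbb E\|\mathbf y_1\|^2-r-\log\det\mathsf E\big), \tag{17}
$$

with equality for centered Gaussian sequences. By the Wiener–Masani formula [15], $\log\det\mathsf E=\frac1{2\pi}\int_{-\pi}^\pi\log\det\mathsf F(\Omega)\,d\Omega$, where $\mathsf F$ is the density of the absolutely continuous part of the spectral measure.

*With feedback.* Put $B_j=\langle h,\mathbf y_j\rangle$ and $Z_j=\langle h,\mathbf z_j\rangle$. Then $\mathbb EZ_j^2=\tau^2$ and $S_j=\sum_{i\ge0}\rho^i(B_{j-i}-Z_{j-i})$.

Let $\mathcal M_j$ be the closed linear span of $\{B_i:i\le j\}$ in $L^2$. Write $B_j=\mu_j+e_j$ with $\mu_j\in\mathcal M_{j-1}$ and $e_j\perp\mathcal M_{j-1}$, and let $v=\mathbb Ee_j^2$. Applying (17) to $B_j/s$ gives

$$
\frac{\mathbb E\mu_j^2}{2s^2}+\frac12\phi(v/s^2)\le\delta\kappa_0. \tag{18}
$$

Let $\hat Z_j$ and $\hat S_j$ be the projections onto $\mathcal M_j$ of $\sum_{i\ge0}\rho^iZ_{j-i}$ and of $S_j$. Since $Z_j\perp\mathcal M_{j-1}$, we have $\hat Z_j=\rho\hat Z_{j-1}+ae_j$ for a constant $a$. Projection does not increase the norm, so

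$$
a^2v=(1-\rho^2)\mathbb E\hat Z_j^2\le\tau^2.
$$

Moreover, $\hat S_j=\rho\hat S_{j-1}+\mu_j+(1-a)e_j$. With $x=\|\hat S_j\|_2$, this gives

$$
x^2=\|\rho\hat S_{j-1}+\mu_j\|_2^2+(1-a)^2v\ge\rho^2x^2-2x\|\mu_j\|_2+\big((\sqrt v-\tau)^+\big)^2.
$$

Now $(1-\rho^2)x^2\le V$, and (18) gives $\|\mu_j\|_2\le s\sqrt{2\delta\kappa_0}$. Therefore

$$
2s\sqrt{V\kappa_0}\,\sqrt{\frac{2\delta}{1-\rho^2}}\ \ge\ \big((\sqrt v-\tau)^+\big)^2-V.
$$

Let $\delta\to0$. By (18), $v\to s^2$, so $2s\sqrt{V\kappa_0}\ge V_{\rm fb}-V$. Thus $\kappa_0\ge\kappa_{\rm fb}(V)$.

*Without feedback.* Let $\Sigma(\Omega)$ be the density of the absolutely continuous part of the spectral measure of $(\mathbf x_j)$. By orthogonality, the corresponding density for $(\mathbf y_j)$ is $I+T^*(\Sigma(\Omega)-I)T$. The function $\operatorname{tr}\phi(\cdot)$ is convex and invariant under complex conjugation, so taking real parts does not increase it. Hence (17) and Lemma 4 give

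$$
\frac1{2\pi}\int_{-\pi}^\pi\mathsf d(\operatorname{Re}\Sigma)\,d\Omega\le\delta\kappa_0,\qquad 
\frac1{2\pi}\int_{-\pi}^\pi K_\rho\,\langle\bar c,(\operatorname{Re}\Sigma)\bar c\rangle\,d\Omega\le V.
$$

Add $\delta\nu$ times the second inequality to the first, and substitute $\Omega=\delta\omega$:

$$
\kappa_0+\nu V\ge\frac1{2\pi}\int_{-\pi/\delta}^{\pi/\delta}\psi\big(\nu\delta K_\rho(\delta\omega)\big)\,d\omega.
$$

As $\delta\to0$, $\delta K_\rho(\delta\omega)\to2/(1+\omega^2)$. Fatou's lemma and maximization over $\nu$ give $\kappa_0\ge\kappa(V)$.

### C. Achievability

**Lemma 5.** Suppose that for each small $\delta$ there is a Gaussian scheme such that, as $\delta\to0$,

$$
\limsup_m\frac{d_m}m\le\delta(\kappa_0+o(1)),\qquad \sup_j\mathbb EA_j^2=O(1),\qquad 
\limsup_j\,2\delta\,\mathbb E\Big(\sum_{i<j}\rho^iA_{j-i}\Big)^2\le V'+o(1).
$$

Then $\limsup_w w\,(C(\Gamma)-C_{w,\rm fb}(\Gamma,V))\le\kappa_0$ for every $V>V'$. If the schemes are non-feedback, the same holds for $C_w$.

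*Proof:* See Appendix C.

*With feedback.* Let $0<V'<\min\{V,V_{\rm fb}\}$ and $q=V_{\rm fb}/V'$. Starting from the scheme of Lemma 3, define

$$
\hat S_0=0,\qquad \hat S_j=\rho^q\hat S_{j-1}+\beta\langle h,\mathbf y_j\rangle,\qquad \mu_j=(\rho^q-\rho)\hat S_{j-1}.
$$

Since $\beta^2s^2=V_{\rm fb}$, we have $\mathbb E\hat S_j^2\le V_{\rm fb}/(1-\rho^{2q})$.

Keep the noise and change the inputs to $\mathbf x_j'=\mathbf x_j+\mu_jg/s^2$. The outputs become $\mathbf y'_j=\mathbf y_j+\mu_jh/s^2$. The new past outputs determine the old ones, so the conditional law of $\mathbf y'_j$ is $\mathcal N(\mu_jh/s^2,I)$. Each step therefore contributes the divergence

$$
\frac{\mathbb E\mu_j^2}{2s^2}\le\frac{(\rho-\rho^q)^2V_{\rm fb}}{2s^2(1-\rho^{2q})}=\delta\Big(\frac{(q-1)^2V_{\rm fb}}{4qs^2}+o(1)\Big)=\delta\big(\kappa_{\rm fb}(V')+o(1)\big).
$$

By (7) and (14), the new costs are

$$
A'_j=A_j+\mu_j=\hat S_j-\rho\hat S_{j-1}+\langle p,\mathbf x_j\rangle-\langle p,\mathbf x_{j+1}\rangle.
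$$

They have bounded second moments, and summation by parts gives $\|\sum_{i<j}\rho^iA'_{j-i}-\hat S_j\|_2\le2\|p\|$. Finally, $2\delta\,\mathbb E\hat S_j^2\le V'+o(1)$. Apply Lemma 5 and let $V'\uparrow\min\{V,V_{\rm fb}\}$.

*Without feedback.* By Theorem 1 we may assume $V<\sigma^2$. Take $0<V'<V$, and take $\xi(\omega)$ from (16) for $V'$. Let $(\mathbf x_j)$ be a stationary Gaussian sequence, independent of the noise, whose spectral density at $\Omega$ is

$$
\Sigma_{\xi(\omega)},\qquad \omega=\frac{1+\rho}{1-\rho}\tan\frac\Omega2.
$$

This substitution satisfies $K_\rho(\Omega)\,d\Omega=2\,d\omega/(1+\omega^2)$ and $d\Omega\le2\tanh(\delta/2)\,d\omega\le\delta\,d\omega$. By (16) and the equality case of (17),

$$
\lim_m\frac{d_m}{m}\le\delta\kappa(V'),\qquad \mathbb EA_j^2\le\sigma^2,\qquad (1-\rho^2)\,\mathbb E\Big(\sum_{i\ge0}\rho^iA_{j-i}\Big)^2=V'.
$$

Apply Lemma 5 and let $V'\uparrow V$. ∎

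## Appendix A: Proof of Lemma 2

Adding a small independent Gaussian vector to each $\mathbf x_j$ gives another Gaussian scheme, with nearly the same $d_m$ and second moments. We may therefore assume that $\mathbf x_j$ has a nonsingular conditional covariance given the past $\pi=(\mathbf x^{j-1},\mathbf z^{j-1})$. For a non-feedback scheme, take $\pi=\mathbf x^{j-1}$ throughout.

Let $r_j(x;\pi)$ be the density of this conditional law with respect to $\mathcal N=\mathcal N(0,I)$. It is a constant times the exponential of a quadratic form in $(x,\pi)$. Call the scheme with i.i.d. standard inputs, independent of the noise, the *reference scheme*. Our scheme has density $\prod_jr_j$ with respect to it.

*Truncation.* Let $\chi_M(x,\pi)$ be even, smooth and compactly supported, with values in $[0,1-1/M]$ and with $\chi_M\to1$ pointwise as $M\to\infty$. Put

$$
r_j^M=\chi_Mr_j+1-\int\chi_Mr_j\,d\mathcal N(x),\qquad \mathcal L^M=\prod_{j\le m}r_j^M.
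$$

Each $r_j^M$ is a probability density in $x$. It is even, bounded, continuous and uniformly Lipschitz in $x$. It satisfies $1/M\le r_j^M\le1+r_j$, and it tends to $r_j$ pointwise.

The function $\mathcal G=\prod_j(1+r_j)$ is a sum of $2^m$ densities of Gaussian laws, and $\log\mathcal G$ grows at most quadratically. So $\mathcal G\log\mathcal G$ is integrable under the reference scheme, as is $\mathcal G$ times any polynomial. By dominated convergence, the second moments under $\mathcal L^M$ tend to those of our scheme.

The output density $\bar{\mathcal L}^M(\mathbf y^m)=\mathbb E_{\rm ref}[\mathcal L^M\mid\mathbf y^m]$ converges almost surely to that of our scheme. By Jensen's inequality, $\bar{\mathcal L}^M\log\bar{\mathcal L}^M\le\mathbb E_{\rm ref}[\mathcal G\log\mathcal G\mid\mathbf y^m]$. Hence the output divergence tends to $d_m$. Fix $M$ so that all these errors are below $\epsilon/2$.

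*The controller.* Let $\mathbb E_0$ refer to i.i.d. inputs with law $P$, and compute $\mathbf x_j,\mathbf y_j,\mathbf z_j$ from (13). Given the earlier subblocks, draw the inputs of subblock $j$ from $P^N$ reweighted by

$$
r_j^{M,N}(x;\pi)=\chi_Mr_j+1-\mathbb E_0\big[(\chi_Mr_j)(\mathbf x_j;\pi)\big]+t_j\big(\tanh\langle\bar c,x\rangle-\mathbb E_0\tanh A_j^{(N)}\big),
$$

evaluated at $x=\mathbf x_j$. In the first expectation $\pi$ is held fixed.

Choose $t_1,\dots,t_m$ in turn so that $\mathbb EA_j^{(N)}=0$. This equation is affine in $t_j$. Its slope $\mathbb E_0[A_j^{(N)}\tanh A_j^{(N)}]$ has a positive limit. By induction and the central limit theorem, its constant term tends to the mean of $A_j$ under $\mathcal L^M$, which is zero by evenness. So $t_j\to0$.

Weak convergence is uniform over functions with a common bound and Lipschitz constant. Thus $r_j^{M,N}\to r_j^M$ uniformly, and $r_j^{M,N}\ge1/(2M)$ for large $N$.

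The resulting law has density $\mathcal L_N=\prod_jr_j^{M,N}$ with respect to the i.i.d. law. This density depends only on subblock types, which gives property 5 and hence property 3. Property 2 follows from the central limit theorem, since $\mathcal L_N$ is bounded and $A_j^{(N)}$ has bounded fourth moments under $\mathbb E_0$. Changing one input letter of subblock $j$ changes $r_j^{M,N}$ by a factor $1+O(N^{-1/2})$, which gives property 4.

*The output divergence.* Regard $f=\mathcal L^M-\bar{\mathcal L}^M$ as a bounded continuous function of $(\mathbf x^m,\mathbf y^m)$. Under the i.i.d. law, draw a conditionally independent copy $X'^{mN}$ of the input given $Y^{mN}$. Then

$$
\mathbb E_0\big[(\mathbb E_0[f\mid Y^{mN}])^2\big]=\mathbb E_0\big[f(\mathbf x^m,\mathbf y^m)f(\mathbf x'^m,\mathbf y^m)\big].
$$

The triples $(X_k,X'_k,Y_k)$ are i.i.d., and the vectors $\mathbf y_j$, $\mathbf x_j-T\mathbf y_j$ and $\mathbf x'_j-T\mathbf y_j$ are uncorrelated. In the Gaussian limit, $\mathbf x^m$ and $\mathbf x'^m$ are therefore conditionally independent given $\mathbf y^m$. Since $\mathbb E_{\rm ref}[f\mid\mathbf y^m]=0$, the right side tends to zero.

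It follows that the output likelihood ratio $\mathbb E_0[\mathcal L_N\mid Y^{mN}]$ differs from $\bar{\mathcal L}^M(\mathbf y^m)$ by $o(1)$ in $L^2$. Both are bounded, so the output divergence converges to that under $\mathcal L^M$. This gives property 1. ∎

## Appendix B: Proof of Lemma 4

For each $w$ in the sequence, use Lemma 1(a) to choose a controller of length $n\ge w^3$ for which the bracket in (8) is at most $n\kappa_0/w$. Since the optimal input is unique, we can also arrange that $\bar P_n\to P$ as $w\to\infty$.

Let $N=\lfloor\delta w\rfloor$ and $b^2=(1-\theta^{2N})/(1-\theta^2)$, so that $b^2$ has order $w$. Let $t$ be an independent uniform time in $\{1,\dots,n\}$. Subblock $j$ consists of the $N$ times ending at $t+jN$. Give time $k$ in this subblock the weight $\theta^{t+jN-k}/b$. The squares of these weights sum to one.

Define $\langle\mathbf x_j,f\rangle$, $\langle\mathbf y_j,f'\rangle$ and $\langle\mathbf z_j,f'\rangle$ as the weighted sums of $f(X_k)$, $f'(Y_k)$ and $f'(Y_k)-Wf'(X_k)$, respectively. Here $f\in\mathcal H_P$ is extended by zero outside $\mathcal S$. Also put

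$$
S_j=b^{-1}\sum_{k\le t+jN}\theta^{t+jN-k}\bar c(X_k).
$$

Times outside $\{1,\dots,n\}$ are omitted. For any fixed range of $j$, the subblocks reach such times with probability $O(w/n)$. The three vectors have squared norm $O(w)$, so this event affects neither their second moments asymptotically nor any weak limit.

*Outputs.* Conditioned on the complement of that event, the outputs in $m$ consecutive subblocks have divergence at most $m\delta\kappa_0+o(1)$ from the i.i.d. law. This follows from (12) and convexity. Under the i.i.d. law, $\mathbf y_1^m$ converges to a standard Gaussian vector, and Hoeffding's inequality gives $\mathbb Ee^{a\|\mathbf y_j\|^2}\le2$ for some fixed $a>0$. By the Donsker–Varadhan inequality, $\mathbf y_j$ is bounded in $L^2$ under the controller.

*Noise.* Given $t$, the vector $\mathbf z_j$ is a martingale sum, so it is bounded in $L^4$. Its second-moment matrix tends to $I-T^*T$ because $\bar P_n\to P$. It has all the stated orthogonality properties before passing to the limit.

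*Letters outside $\mathcal S$.* By (8) and regularity, these have frequency $O(1/w)$. Their number in a subblock is at most $N$ and has mean $O(1)$. So the errors in the identities

$$
\mathbf y_j=T^*\mathbf x_j+\mathbf z_j,\qquad S_j=\theta^NS_{j-1}+\langle\bar c,\mathbf x_j\rangle
$$

are bounded in $L^2$ and tend to zero in $L^1$. As $T^*$ is injective, $\mathbf x_j$ is bounded in $L^2$.

*The windowed cost.* Given $t+jN=k\in\{1,\dots,n\}$, the variance of $S_j$ is at most $V/(1-\theta^{2N})$, by (5). Its conditional mean is $(w/b)(\mathbb Ec_u(k)-\Gamma+\Gamma\theta^k)$. By (8), the absolute value of this mean averages to $O(1/b)$ over $k$.

The whole sequence is therefore tight. Take a subsequential limit of its finite-dimensional laws. The limit is stationary, since shifting $t$ by $N$ changes its law by $O(w/n)$ in total variation.

Property 1 follows from the identities above and Fatou's lemma. Property 2 follows from data processing and the joint lower semicontinuity of divergence under weak convergence. For the remaining properties, the product of an $L^2$-bounded and an $L^4$-bounded sequence is uniformly integrable, so its expectation passes to the limit. ∎

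## Appendix C: Proof of Lemma 5

We choose $\delta$ small, then $m$ large, then $\epsilon$ small, and finally let $w\to\infty$. Put $N=\lfloor\delta w\rfloor$, and concatenate independent copies of the controller of Lemma 2. By Lemma 1(b), the rate loss is at most $(d_m+\epsilon)/(mN)$. With this order of limits, $w$ times the loss is asymptotically at most $\kappa_0$. It remains to satisfy (5).

Precede the transmission by $J$ filler subblocks, where $J$ is uniform on $\{0,\dots,m-1\}$ and is part of the random code. This does not change the rate.

The filler uses a cheapest letter $a_-$ and a costliest letter $a_+$. Define $\eta$ by $(1-\eta)c(a_-)+\eta c(a_+)=\Gamma$, and let $U$ be uniform on $[0,1]$. Send $a_+$ at time $k$ exactly when $\lfloor U+k\eta\rfloor>\lfloor U+(k-1)\eta\rfloor$. The sum of $\bar c$ over any interval of filler is then at most $c_{\max}$ in absolute value. Given $J$, every letter of the transmission has mean cost $\Gamma$, so the mean constraint holds.

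Let $\Xi_k=\sum_{i<k}\theta^i\bar c(X_{k-i})$. The variance constraint reads $(1-\theta^2)\mathbb E\Xi_k^2\le V$. By summation by parts, the filler contributes at most $c_{\max}$ to $|\Xi_k|$.

In each remaining subblock, replace the weights by their average, counting times after $k$ with weight zero. By property 5, given $J$ and all the joint types, the subblocks are in independent uniformly random orders. For a uniform permutation $\pi$,

$$
\operatorname{Var}\Big(\sum_ia_ib_{\pi(i)}\Big)=\frac1{N-1}\sum_i(a_i-\bar a)^2\sum_i(b_i-\bar b)^2.
$$

The oscillation of the weights is at most one in the current subblock, and the oscillations in the earlier subblocks sum to at most one. So the replacement changes $\Xi_k$ by a term with second moment at most $4c_{\max}^2N$.

If $k$ lies in subblock $j$, we obtain

$$
\|\Xi_k\|_2\le\sqrt N\Big(\Big\|\sum_{i\ge0}\theta^{Ni}A^{(N)}_{j-1-i}\Big\|_2+O(1)\Big). \tag{19}
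$$

Here $A_i^{(N)}=0$ for filler subblocks and for $i\le0$, and the $O(1)$ term is uniform in $\delta$ and $k$. By property 2, we may replace $\theta^N$ by $\rho$ and the costs by those of independent length-$m$ copies of the Gaussian scheme. For small $\epsilon$ and large $w$, this changes the norm in (19) by at most one, uniformly in $j$.

Given $J$, the resulting Gaussian sum always has second moment at most $\sup_i\mathbb EA_i^2/(1-\rho)^2$. Except with probability $O(m^{-1/2})$ over $J$, the sum is either zero or ends at least $\sqrt m$ subblocks into a copy. In the latter case, earlier copies contribute $O(\rho^{\sqrt m}/(1-\rho))$ to its norm.

For large $m$, the hypothesis therefore bounds the norm in (19) by $\sqrt{(V'+o(1))/(2\delta)}+O(1)$, uniformly in $j$. Since $(1-\theta^2)N\le2\delta$,

$$
(1-\theta^2)\,\mathbb E\Xi_k^2\le\big(\sqrt{V'+o(1)}+O(\sqrt\delta)\big)^2\le V
$$

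for all $k$ once $\delta$ is small. ∎
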